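\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,mdframed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}

\title{Elementary Proofs for Weak to Strong Learning\\ from Aggregate Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner working with aggregate labels sees bags of feature-vectors, and for each bag only the sum (LLP) or the OR (MIL) of its binary labels. Makhija and Saket proved that in LLP a classifier of accuracy $\alpha$ on suitable unions of $t=O(1/(\eps\alpha^2))$ training bags has accuracy $1-\eps$ on the training bags themselves. They also proved that boosting by reweighting fails in both settings. We give simpler proofs of all three theorems.

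For weak to strong learning, we merge bags with random multiplicities. The Littlewood--Offord--Erd\H{o}s lemma is then replaced by the fact that a non-constant linear function has at most one root, and $t$ improves to $O(\log(2/\alpha)/(\eps\alpha))$. For boosting in LLP, Parseval's identity and an injection on the Boolean cube replace isoperimetry on the sphere. For boosting in MIL, three bags on four points suffice, and give the best possible constants.
\end{abstract}

\section{Introduction}

In \emph{learning from label proportions} (LLP) and \emph{multiple instance learning} (MIL), the $\{0,1\}$-labels of individual feature-vectors are hidden. The feature-vectors are grouped into \emph{bags}, and each bag reveals one number: the sum of its labels in LLP, and their $\mathsf{OR}$ in MIL. A classifier of feature-vectors is scored by the fraction of bags on which it reproduces that number.

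With fully labeled data, boosting turns weak classifiers into a strong one by repeatedly reweighting the examples \citep{Schapire,AdaBoost}. \citet{MS} studied what remains of this for bags. They showed that reweighting fails in both settings, already for bags of size two. They also showed that in LLP a weak learner can be made strong in a different way, by running it on unions of training bags. Their LLP proofs draw on two substantial results: the Max-Cut integrality gap of \citet{FS}, and the Littlewood--Offord lemma of \citet{Erdos}. Their MIL proof analyzes a continuum of bags and then discretizes it. This prompts the question:

\emph{can these theorems be proved directly, by elementary counting?}

We show that they can, each in less than a page. Beyond basic probability we use only the orthonormality of the parity functions and, for the clause that mentions VC dimension, the Sauer--Shelah lemma.

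\subsection{Previous Related Work}

\noindent\textbf{Aggregate Labels.} MIL goes back to \citet{DLL}. \citet{Saket21} studied the problem of satisfying many LLP bags with a halfspace, and \citet{SRR} used linear combinations of bags for training. The three theorems below are due to \citet{MS}. From that paper we also keep the translation between Max-Cut and bags of size two, the idea of amplifying errors by merging bags, and the sampling and union bound behind the randomized algorithm.

\medskip\noindent\textbf{Cuts on the Cube.} Following \citet{Karloff}, \citet{AS} bounded the cuts of the graph that joins points of $\{0,1\}^d$ at Hamming distance \emph{exactly} $j$. This requires an inequality for Krawtchouk polynomials, which they proved for large $d$. Proofs for all $d$ were given by \citet{DK}, \citet{EFJT} and \citet{BCIM}. \citet{Samal} studied the graph for distance \emph{at least} $j$, which is the one we use. He computed its fractional cut-covering number by passing to the exact-distance subgraph and applying that inequality. These results already imply Theorem~\ref{thm:llp}. Our observation is that the inequality is unnecessary if the longer edges are kept.

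Another familiar example is the noisy cube (see \citealp{KKMO}). Its spectrum is easy to compute, but its edges carry weights and have all lengths. To use it here one would have to delete the short edges and then remove the weights. Our proof needs neither step.

\medskip\noindent\textbf{Combining Linear Equations.} An LLP bag is a linear equation in the labels. Testing several equations through one random linear combination is the idea of \citet{Freivalds}. Linear combinations of tuples of equations were used to amplify gaps in hardness of approximation by \citet{ABSS} and \citet{FR}. Lemma~\ref{lem:amplify} is this idea with small positive integer coefficients, so that the combination is again a bag.

\subsection{Problem Definition and Our Results}

A \emph{bag} is a finite tuple $B$ of feature-vectors in $\R^d$ together with an aggregate label $\sigma$. A classifier $f$ with values in $\{0,1\}$ \emph{satisfies} $(B,\sigma)$ if $\sum_{\bx\in B}f(\bx)=\sigma$ in LLP, or if $\bigvee_{\bx\in B}f(\bx)=\sigma$ in MIL. A \emph{weighting} of a collection $\mc{B}$ of bags is a probability distribution on it, taken to be uniform when none is given. The \emph{accuracy} of $f$ is the total weight of the bags it satisfies. A \emph{halfspace} is a classifier $\pos(\langle\bv,\bx\rangle+c)$, where $\pos(a)$ is the indicator of $a>0$.

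The \emph{union} of LLP bags concatenates the tuples and adds the labels. A repeated feature-vector thus counts once per occurrence, both in the sum and in the size. The proof of \citet{MS} needs the same convention, since it draws bags with replacement and adds their errors. Appendix~\ref{app:repeat} shows that no reduction by unions can avoid repetitions.

\subsubsection{Our Results}

We first state the two impossibility results. In each, every round of a boosting algorithm can be supplied with a weak classifier, yet no strong classifier exists for it to output.

\begin{theorem}[Impossibility of boosting in LLP]\label{thm:llp}
Let $\alpha\in[1/2,1)$, $\eps\in(0,1)$ and $d=\lceil 2/\eps^2\rceil$. There is a finite collection $\mc{B}$ of distinct LLP bags, each consisting of two distinct points of $\R^d$ and having label $1$, with the following properties.

\noindent\textnormal{(Weak halfspaces):} Under every weighting of $\mc{B}$, some halfspace has accuracy at least $\alpha$.

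\noindent\textnormal{(No strong classifier):} On the unweighted collection, every classifier has accuracy at most $\alpha+\eps$.
\end{theorem}

\begin{theorem}[Impossibility of boosting in MIL]\label{thm:mil}
There is a collection $\mc{B}$ of three MIL bags, each consisting of two distinct points of $\R$, with the following properties.

\noindent\textnormal{(Weak halfspaces):} Under every weighting of $\mc{B}$, some halfspace has accuracy at least $2/3$.

\noindent\textnormal{(No strong classifier):} On the unweighted collection, every classifier has accuracy at most $2/3$.
\end{theorem}

The corresponding constants in \citet{MS} are $2/3-\eps$ and $3/4$.

For the positive result, let $\mc{O}_{q,\alpha}$ be a weak learning oracle. It receives a weighted collection of LLP bags of size at most $q$, and is assumed to return a classifier of accuracy at least $\alpha$ on it.

\begin{theorem}[Weak to Strong LLP Learning]\label{thm:main}
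For $\alpha,\eps\in(0,1]$ there are an integer $t=O\big(\frac{\log(2/\alpha)}{\eps\alpha}\big)$, in particular $t=O(1/(\eps\alpha^2))$, and algorithms $\mc{A}_1,\mc{A}_2$ with the following guarantees. Let $\mc{B}$ be an unweighted collection of $m$ LLP bags of size at most $k$, containing $n$ distinct feature-vectors in all, and suppose that $\mc{O}_{kt,\alpha}$ is available.
\begin{itemize}
\item $\mc{A}_1$ deterministically builds at most $m^t$ bags of size at most $kt$. The classifier that the oracle returns on them has accuracy at least $1-\eps$ on $\mc{B}$.
\item Given $\delta\in(0,1)$, $\mc{A}_2$ builds $s=O\big(\frac1\alpha(n+\log\frac1\delta)\big)$ random bags of size at most $kt$. With probability at least $1-\delta$, the classifier that the oracle returns on them has accuracy at least $1-\eps$ on $\mc{B}$.
\end{itemize}
If the oracle's outputs lie in a class of VC dimension $r$, where $1\le r\le n$, then $s=O\big(\frac1\alpha(r\log\frac{en}{r}+\log\frac1\delta)\big)$ suffices. So does $s=O\big(\frac r\alpha\log\frac{en}{r}\big)$, if $\mc{A}_2$ may draw its collection and call the oracle up to $\lceil\log_2(1/\delta)\rceil$ times.
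\end{theorem}

\citet{MS} state the VC bound as $O\big(\frac r\alpha\log\frac nr+\log\frac1\delta\big)$. Their argument makes one oracle call and gives the first of our two VC bounds, so their constant in front of $\log\frac1\delta$ depends on $\alpha$. Our second bound meets their formula even when it is read with an absolute constant.

\subsection{Overview of Techniques}

\noindent\textbf{Impossibility of Boosting in LLP} (Theorem~\ref{thm:llp}). The bags are the pairs of points in $\{0,1\}^d$ that differ in at least $\alpha d$ coordinates, so a random coordinate is a weak classifier. The accuracy of any classifier is an average of the accuracies of parities. Since the set of allowed differences is closed upwards, no parity does better than a single coordinate. Finally, a single coordinate has accuracy close to $\alpha$, because most bags are barely long enough to qualify.

\medskip\noindent\textbf{Impossibility of Boosting in MIL} (Theorem~\ref{thm:mil}). We take three bags that cannot all be satisfied, although any two can. A weak classifier gives up the lightest one.

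\medskip\noindent\textbf{Weak to Strong LLP Learning} (Theorem~\ref{thm:main}). The obstacle is that errors on merged bags may cancel. \citet{MS} collect about $1/\alpha^2$ erroneous bags in each union, using a Chernoff bound, and then apply anti-concentration to the sum of their errors. We need just \emph{one} erroneous bag, which we repeat a random number of times. Whatever the other bags contribute, at most one number of repetitions makes the total error zero.

\section{Preliminaries}

Write $[d]=\{1,\dots,d\}$. For $\bz\in\{0,1\}^d$ and $S\subseteq[d]$, let $\bz(S)=\sum_{i\in S}z_i$ and $|\bz|=\bz([d])$. Coordinatewise addition modulo $2$ is denoted by $\oplus$. The following standard identity is used only in Section~\ref{sec:llp}.

\begin{lemma}\label{lem:parity}
For every $f:\{0,1\}^d\to\{0,1\}$ there is a distribution $\mu$ on the subsets of $[d]$ such that, for every fixed $\bz\in\{0,1\}^d$ and uniformly random $\bx\in\{0,1\}^d$,
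\[
\Pr_{\bx}[f(\bx)\ne f(\bx\oplus\bz)]=\Pr_{S\sim\mu}[\bz(S)\text{ is odd}].
\]
\end{lemma}
\begin{proof}
Expand $F=(-1)^f$ in the orthonormal basis of parities: $F(\bx)=\sum_S\widehat F(S)(-1)^{\bx(S)}$. By orthonormality, $\E_{\bx}[F(\bx)F(\bx\oplus\bz)]=\sum_S\widehat F(S)^2(-1)^{\bz(S)}$. Taking $\bz=0$ shows that $\mu(S)=\widehat F(S)^2$ is a distribution. Now apply $u\mapsto(1-u)/2$ to both sides.
\end{proof}

\begin{lemma}[Sauer--Shelah; see Theorem 3.7 of \citealp{AB}]\label{lem:sauer}
A class of $\{0,1\}$-valued functions of VC dimension $r\ge1$ induces at most $(en/r)^r$ labelings of any $n\ge r$ points.
\end{lemma}

\section{Impossibility of Boosting in LLP}\label{sec:llp}

\noindent\textbf{Construction.} Let $U=\{\bz\in\{0,1\}^d:|\bz|\ge\alpha d\}$. The collection $\mc{B}$ consists of all unordered pairs $\{\bx,\bx\oplus\bz\}$ with $\bx\in\{0,1\}^d$ and $\bz\in U$, each with label $1$. A classifier satisfies such a bag exactly when it labels the two points differently. In this section $\bz$ is uniformly distributed on $U$.

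The first lemma is a form of the well-known fact that a Fourier coefficient of a monotone Boolean function is bounded by the influence of any variable it involves (see \citealp{OD} for background).

\begin{lemma}\label{lem:inject}
For every $S\subseteq[d]$, $\Pr[\bz(S)\text{ is odd}]\le\E|\bz|/d$.
\end{lemma}
\begin{proof}
This is clear for $S=\emptyset$, so fix $i\in S$. Setting the $i$th coordinate to $1$ maps $U$ into $\{\bz\in U:z_i=1\}$. Two distinct vectors with the same image differ only in coordinate $i$, so the map is injective on the vectors with $\bz(S)$ odd. Hence $\Pr[\bz(S)\text{ is odd}]\le\Pr[z_i=1]$, which equals $\E|\bz|/d$ by symmetry.
\end{proof}

\begin{lemma}\label{lem:mean}
$\E|\bz|\le(\alpha+\eps)d$.
\end{lemma}
\begin{proof}
Let $\ell=\lceil(\alpha+\eps/2)d\rceil\ge(1+\eps)d/2$. For $\ell\le j\le d$ we have $\binom d{j+1}/\binom dj=\frac{d-j}{j+1}\le1-\eps$. Hence $\Pr[|\bz|\ge\ell+i]\le(1-\eps)^i\Pr[|\bz|\ge\ell]$ for all $i\ge1$, and
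\[
\E|\bz|\le\ell+\sum_{i\ge1}(1-\eps)^i=\ell-1+\frac1\eps\le\Big(\alpha+\frac\eps2\Big)d+\frac1\eps\le(\alpha+\eps)d,
\]
where the last step uses $d\ge2/\eps^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:llp}}

Each bag is satisfied by at least $\alpha d$ of the $d$ halfspaces $\pos(x_1),\dots,\pos(x_d)$. Under any weighting their average accuracy is therefore at least $\alpha$, and so one of them has accuracy at least $\alpha$.

Now let $f$ be any classifier. Each bag arises from exactly two pairs $(\bx,\bz)\in\{0,1\}^d\times U$. By Lemmas~\ref{lem:parity}, \ref{lem:inject} and \ref{lem:mean} in turn, the accuracy of $f$ on the unweighted collection is
\[
\Pr_{\bx,\bz}[f(\bx)\ne f(\bx\oplus\bz)]=\E_{S\sim\mu}\Pr_{\bz}[\bz(S)\text{ is odd}]\le\frac{\E|\bz|}{d}\le\alpha+\eps.
\]
This proves the theorem.\qed

\section{Impossibility of Boosting in MIL}

\noindent\textbf{Construction.} On the points $1,2,3,4\in\R$ take the bags
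\[
(\{1,2\},0),\qquad(\{2,3\},1),\qquad(\{3,4\},0).
\]

\noindent\textbf{Existence of Weak Classifier.} The halfspaces $\pos(5/2-x)$, $\pos(-1)$ and $\pos(x-5/2)$ fail only on the first, second and third bag respectively. Some bag has weight at most $1/3$, so one of these halfspaces has accuracy at least $2/3$.

\medskip\noindent\textbf{No Strong Classifier.} A classifier that satisfies the first and third bags labels all four points $0$, and so fails on the second. This proves Theorem~\ref{thm:mil}.\qed

\medskip\noindent\textbf{Remark.} The constant $2/3$ is the exact threshold for bags of size two: if every weighting admits accuracy above $2/3$, then some classifier satisfies every bag. Indeed, give label $0$ to exactly the points that lie in a bag with label $0$. If this fails on a bag with label $1$, then that bag is covered by at most two bags with label $0$. Uniform weights on these two or three bags allow accuracy at most $2/3$.

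\section{Weak to Strong Classification in LLP}

Set
\[
L=\Big\lceil\frac4\alpha\Big\rceil,\qquad R=\Big\lceil\frac1\eps\ln\frac4\alpha\Big\rceil,\qquad t=LR.
\]
Both algorithms use the distribution $D$ of Figure~\ref{fig:D}. Its bags are unions of at most $t$ training bags, and so have size at most $kt$. A classifier that satisfies all of $\mc{B}$ satisfies all of them too.

\begin{figure}[!htb]
\begin{mdframed}
\small
\textbf{Input:} Bags $\mc{B}$, integers $L$ and $R$.\\
\textbf{Steps:}
\begin{enumerate}
\item Draw $(B_1,\sigma_1),\dots,(B_R,\sigma_R)$ from $\mc{B}$ and $c_1,\dots,c_R$ from $[L]$, all uniformly and independently.
\item Output the union of $c_i$ copies of $B_i$ over all $i\in[R]$, with label $\sum_{i=1}^Rc_i\sigma_i$.
\end{enumerate}
\end{mdframed}
\caption{Distribution $D$.}\label{fig:D}
\end{figure}

\subsection{Analysis for a fixed classifier $h$}

Call a classifier \emph{bad} if its accuracy on $\mc{B}$ is less than $1-\eps$.

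\begin{lemma}\label{lem:amplify}
A bad classifier $h$ satisfies a bag drawn from $D$ with probability at most $\alpha/2$.
\end{lemma}
\begin{proof}
Let $a_i=\sum_{\bx\in B_i}h(\bx)-\sigma_i$. The drawn bag is satisfied exactly when $\sum_ic_ia_i=0$. The probability that all the $a_i$ vanish is at most $(1-\eps)^R\le e^{-\eps R}\le\alpha/4$. Otherwise, condition on the $R$ training bags, choose $j$ with $a_j\ne0$, and condition also on all $c_i$ with $i\ne j$. At most one of the $L$ values of $c_j$ solves the equation. The total probability is thus at most $\alpha/4+1/L\le\alpha/2$.
\end{proof}

\subsection{Deterministic algorithm $\mc{A}_1$}

The algorithm lists the outputs for all $(mL)^R$ choices in Step 1 of Figure~\ref{fig:D}, gives them equal weights, and calls the oracle. By Lemma~\ref{lem:amplify}, every bad classifier has accuracy at most $\alpha/2$ on this list, so the oracle's answer is not bad.

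If $m\ge2$ then $L\le2^{L-1}\le m^{L-1}$, so the list has at most $m^{LR}=m^t$ bags. If $m=1$ the algorithm passes $\mc{B}$ itself to the oracle instead, since positive accuracy on a single bag means accuracy $1$.

\subsection{Randomized algorithm $\mc{A}_2$}

Let $N$ be an upper bound on the number of labelings of the $n$ feature-vectors that the oracle's outputs can induce. The algorithm draws
\[
s=\Big\lceil\frac6\alpha\ln\frac N\delta\Big\rceil
\]
independent bags from $D$, gives them equal weights, and calls the oracle.

Fix a bad labeling, and let $Y$ be the number of drawn bags that it satisfies. Lemma~\ref{lem:amplify} and independence give $\E[2^Y]\le(1+\alpha/2)^s\le e^{\alpha s/2}$. By Markov's inequality and $\ln2>2/3$,
\[
\Pr[Y\ge\alpha s]\le2^{-\alpha s}e^{\alpha s/2}\le e^{-\alpha s/6}\le\delta/N.
\]
By a union bound, with probability at least $1-\delta$ no bad labeling available to the oracle reaches accuracy $\alpha$ on the sample. In that event the oracle's answer is not bad. Taking $N=2^n$, or $N=(en/r)^r$ by Lemma~\ref{lem:sauer}, gives the two bounds on $s$ for a single call.

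For the last bound, run this procedure with $N=(en/r)^r$ and with $1/2$ in place of $\delta$. Evaluate the answer on $\mc{B}$, and start afresh if it is bad. The probability that $\lceil\log_2(1/\delta)\rceil$ attempts all fail is at most $\delta$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusion}

Each theorem of \citet{MS} has a short proof once the construction is changed. Random multiplicities let a single erroneous bag spoil a union. An upward closed set of differences makes a coordinate the best cut. Three bags capture the obstruction in MIL.

\medskip\noindent\textbf{Limitations.} Our LLP example has dimension $O(1/\eps^2)$, whereas the spherical one has dimension $O(\eps^{-1}\log(1/\eps))$; the original theorem places no bound on the dimension. Our unions repeat feature-vectors by design, while those of Makhija and Saket do so only when the sampled bags overlap or coincide. Their experiments concern their own distribution, and we have not evaluated $D$ empirically.

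\appendix

\section{Repetitions in Unions of Bags}\label{app:repeat}

This appendix is not used in the proofs. It shows that any reduction by unions achieving Theorem~\ref{thm:main} must count repeated feature-vectors.

Let $\mc{B}$ consist of the LLP bags $B_1=\{1,2\}$ and $B_2=\{3,4\}$, both with label $1$. Without repetitions, the only nonempty unions are $B_1$, $B_2$ and $B_1\cup B_2$. They are satisfied by the labelings $(1,0,0,0)$, $(0,0,1,0)$ and $(1,1,0,0)$ respectively, and every labeling satisfies the empty union. Under any weighting of these unions, one of the three labelings therefore has accuracy at least $1/3$. Yet each has accuracy at most $1/2$ on $\mc{B}$. So for $\alpha\le1/3$ and $\eps<1/2$ the oracle could always return a bad classifier.

\end{document}
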